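# Causal Record Linkage When the Linking Variables Are Confounders: Exact Conditions for Estimability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment and outcome are often stored in separate files that share only a few demographic variables, and these variables may confound the effect. Robach, Hof, van de Wiel and van der Pas (2026) recover the average treatment effect from such files when the false discovery proportion (FDP) of the linkage vanishes. For correctly recorded linking variables, we replace this requirement by a necessary and sufficient condition. No model is assumed for the outcome or the treatment, and the overlap of the files is unknown. If every linking variable is a confounder, no estimator is uniformly consistent. One causally irrelevant binary linking variable can restore a nearly parametric rate, even while the FDP tends to one. Smoothness can replace this variable, and we find the exact minimax rate under Hölder conditions. With $N$ individuals, $d$ linking variables and smoothness $s$, the number of distinct linking values must grow faster than $N^{d/(d+2s)}$. Under covariate dependent registration errors, we give an estimator that is consistent when $N_S(1-\mathrm{FDP})^2$ diverges within covariate profiles, where $N_S$ counts the declared pairs.

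## 1 Introduction

The variables that allow two files to be linked, such as age and postal code, are often the ones a causal analysis has to adjust for. These two uses conflict. Adjustment compares individuals who have the same values, and those are the individuals whom the linkage cannot tell apart.

We study the task formalised by Robach et al. (2026). A baseline file holds covariates and a binary treatment, a follow-up file holds the outcome, and both hold the linking variables. Their Theorem 1 states that the average treatment effect (ATE) is identified and estimable under the usual causal assumptions and two further conditions. The expected FDP must vanish (their Assumption 4), and almost every covariate profile must have linked records in both arms (their Assumption 5). As they note, the first condition calls for a strict linkage and the second for a generous one.

Other work tolerates persistent linkage errors by using additional information. Lahiri and Larsen (2005) use linkage probabilities, Guha, Reiter and Mercatanti (2022) use a joint Bayesian model, and Slawski (2025) uses parametric mixture models or an audit sample. Two model-free results are closest to ours. Ferman and Finamor (2026) obtain unbiased estimates in randomised experiments by summing the outcomes of all candidate records. They need a known assignment mechanism and the true outcome among the candidates, and their asymptotic theory keeps candidate sets bounded. Chen, Gentile, Kaplan and Koren (2026) estimate covariances under a hidden perfect matching, with candidate sets independent of the data. Neither result covers unknown confounding by the linking variables or unknown overlap between the files.

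We set out the model in Section 2. Section 3 contains the main results: an exact condition for estimability without modelling (Theorem 1) and the minimax rate under smoothness (Theorem 2). We compute the attenuation bias in Section 4 and construct the estimators in Section 5. Section 6 treats registration errors. All proofs are in the Appendix.

## 2 Causal Record Linkage with Confounded Keys

Fix $\varepsilon\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\varepsilon$ and, where relevant, on the smoothness class. The letter $c$ denotes small positive constants of the same kind.

### 2.1 Files and keys

The population consists of $N$ individuals. The linking variables of individual $k$ form a *key* $Z_k=(G_k,U_k)$, which we treat as fixed. The *stratum* $G_k$ collects the linking variables that may be causally relevant, and $U_k$ collects the others. Taking $U$ empty is always allowed.

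File $\mathcal A$ lists keys, further covariates $C$ and treatments $T$. File $\mathcal B$ lists keys and outcomes $Y$. Both are in random order, and their sizes are $N_{\mathcal A}$ and $N_{\mathcal B}$. Until Section 6, keys are recorded correctly.

**Assumption 1.** Each individual enters $\mathcal A$ with probability $a$ and $\mathcal B$ with probability $b$, where $a,b\in[\varepsilon,1]$. These $2N$ events are independent of each other and of all other variables.

Let $N_z$ and $N_g$ be the numbers of individuals with key $z$ and in stratum $g$, and put $p_g=N_g/N$. Stratum $g$ contains $L_g$ distinct keys, and $K=\sum_gL_g$. A link declared within key $z$ without using outcomes is true with probability $1/N_z$. Rare profiles are therefore linked more reliably than common ones.

### 2.2 Causal model

**Assumption 2.** The vectors $(C_k,T_k,Y_k(0),Y_k(1))$ are independent, with a law depending on $k$ only through $G_k$. The covariate $C$ is discrete and outcomes lie in $[0,1]$. With the *profile* $X=(G,C)$,
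$$Y=Y(T),\qquad Y(t)\perp T\mid X,\qquad \varepsilon\le\pi(X):=\mathbb P(T=1\mid X)\le1-\varepsilon .$$

Laws in different strata are unrelated. In particular, effects may depend in any way on how easily a stratum is linked.

### 2.3 Estimand

Write $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$, $\tau(x)=\mu_1(x)-\mu_0(x)$ and $\tau_g=\mathbb E[\tau(X)\mid G=g]$. The target is the ATE in the population that $\mathcal A$ represents,
$$\tau_{\mathcal A}=\sum_gp_g\tau_g .$$
Its minimax risk is $\mathcal R=\inf_{\hat\tau}\sup\mathbb E(\hat\tau-\tau_{\mathcal A})^2$. The supremum runs over the laws in Assumption 2, with the keys, $a$, $b$ and the law of $C$ given $G$ held fixed. Lower bounds thus hold even if these are known. The effect is *estimable* along a sequence of populations if $\mathcal R\to0$.

## 3 Implications for Effect Estimability

### 3.1 Without modelling

For a profile $x$ in stratum $g$, let $p_x=p_g\,\mathbb P(X=x\mid G=g)$. Define
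$$V=\sum_g\frac{p_g^2}{L_g},\qquad D=\sum_{g:\,L_g=1}p_g,\qquad \eta=\sum_xp_x\,e^{-\varepsilon^2Np_x/4}.$$
Here $D$ is the mass of the strata with a single key. The term $\eta$ does not involve linkage. It measures the mass of profiles too rare to contain both arms, which matters with perfect identifiers too (Zeng et al., 2024). Assumption 5 of Robach et al. implies $\eta\to0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) For every population,*
$$V+D^2\ \lesssim\ \mathcal R\ \lesssim\ V+D^2+\eta^2 .$$

*(ii) If $\eta\to0$, then $\tau_{\mathcal A}$ is estimable if and only if*
$$D\to0\qquad\text{and}\qquad\max_g\,p_g/L_g\to0. \tag{1}$$
*If $C$ takes a bounded number of values, $\eta\to0$ is also necessary.*

*(iii) The estimator (4) below uses only the two files. Its mean squared error is $\lesssim V+\bar D^2+\eta^2$, where $\bar D=\sum_gp_g(1-\varepsilon)^{N_g^\flat}$ and $N_g^\flat$ counts the members of stratum $g$ outside its commonest key.*

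If no key holds more than a fraction $1-\varepsilon$ of any stratum with $L_g\ge2$, then $\bar D\le D+\eta$. In that case (4) attains the upper bound in (i).

**Remark 1 (a vanishing FDP is not necessary).** Take $J$ strata of equal size $N/J\ge(\log N)^2$, with $C$ empty. If $U$ is empty, then $\mathcal R\gtrsim1$ for every $J$. If $U$ is a balanced binary variable, such as the parity of the day of birth, then $\mathcal R\asymp1/J$. For $J\asymp N/(\log N)^2$ this is the parametric rate up to logarithms. Yet each declared link is false with probability at least $1-2J/N$, which tends to one.

**Remark 2 (nor is it sufficient).** Let $\lfloor\sqrt N\rfloor$ individuals each have their own stratum, let all others share one key, and take $C$ empty. Link the former exactly, and add $\lfloor N^{1/4}\rfloor$ random pairs from the large stratum. The overall FDP vanishes, and so does the mass of profiles lacking a linked arm. However, $D=1$. So these two conditions do not give estimability in the uniform sense used here. Nor does linking on $Z=X$, the alternative suggested in Remark 2 of Robach et al., since it also gives $D=1$.

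### 3.2 With interpolation

When $Z=X$, information has to be borrowed across profiles. We ask how fine the key must be for this to succeed. Let $m(z)=\mathbb E[Y\mid Z=z]$.

**Assumption 3.** The variables $U$ and $C$ are empty, and the keys form the grid $\{1/q,\dots,1\}^d$, so $K=q^d$. With $\lambda=N/K\ge(\log N)^2$, every key has $\varepsilon\lambda\le N_z\le\lambda/\varepsilon$. The functions $\pi$ and $m$ extend to $[0,1]^d$ with Hölder norms of orders $\alpha\ge0$ and $\beta\ge0$ at most a fixed $\Lambda\ge1$. The extension of $\pi$ lies in $[\varepsilon,1-\varepsilon]$.

Order zero means the supremum norm. Each smoothness condition concerns a regression observed in a single file, and no smoothness of the effect $\tau(z)$ is required. Let $\mathcal R_{\alpha,\beta}$ be the minimax risk over this class.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) The minimax rate is*
$$\mathcal R_{\alpha,\beta}^{1/2}\asymp\min\Big\{1,\ K^{-1/2}+\frac NK\big(K^{-\alpha/d}+N^{-1/2}\big)\big(K^{-\beta/d}+N^{-1/2}\big)\Big\},$$
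*and the estimator (5) below attains it. For $\alpha=\beta=s$, the effect is therefore estimable if and only if $K/N^{d/(d+2s)}\to\infty$.*

*(ii) Let $\alpha=\beta=s$. Restrict the class to constant effects, with $\mu_0$ and $\mu_1$ of Hölder norm of order $s$ at most $\Lambda$. The root minimax risk is still $\gtrsim\min\{1,\,NK^{-1-2s/d}/(\log N)^2\}$.*

For two Lipschitz linking variables, for example, each key may be shared by $o(\sqrt N)$ individuals and no more.

The product of the two approximation errors is multiplied by $N/K$, so ambiguity in the linkage amplifies residual confounding. The underlying difficulty is that of ecological inference (Wakefield, 2004). Theorem 2 is also related to the way a rough mean hides a variance in nonparametric regression (Wang, Brown, Cai and Levine, 2008), and we borrow the use of finite differences from that literature.

## 4 Attenuation Bias

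Let $A_z$ and $B_z$ count the records with key $z$ in the two files. Stratum $g$ has $n_g$ records and $\ell_g$ distinct keys in $\mathcal A$. Let $\mathcal I$ specify which individuals belong to $\mathcal A$.

We share the outcome total of each key among its baseline records:
$$\tilde Y_i=\frac1{A_{Z_i}}\sum_{j\in\mathcal B:\,Z_j=Z_i}Y_j .$$
This is a rescaled version of the candidate sum of Ferman and Finamor (2026). Let $n_x$ count the records of $\mathcal A$ with profile $x$, and $n_{x,t}$ those in arm $t$. Put $h_i=(2T_i-1)\,n_{X_i}/n_{X_i,T_i}$ if profile $X_i$ contains both arms, and $h_i=0$ otherwise. Set
$$Q_g=\sum_{i\in\mathcal A:\,G_i=g}h_i\tilde Y_i .$$
Thus $Q_g/n_g$ is the stratified difference in means applied to $\tilde Y$. Let $\tau_g(n)$ be the expectation of that estimator on $n$ correctly linked records from stratum $g$.

**Theorem 3.** *Under Assumptions 1 and 2, on the event $n_g\ge2$,*
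$$\mathbb E\Big[\frac{Q_g}{n_g}\Bigm|\mathcal I\Big]=b\,\frac{\ell_g-1}{n_g-1}\,\tau_g(n_g).$$

When $a=b=1$, the statistic $Q_g/n_g$ is the linked-data estimator averaged over random tie-breaking within keys. The factor $1-\mathbb E[\mathrm{FDP}]$ in Theorem 2 of Robach et al. then equals $\ell_g/n_g$. The exact factor is smaller because adjusting for the stratum uses up one key. Dividing by $1-\mathbb E[\mathrm{FDP}]$ recovers none of the effect if $\ell_g=1$, and about half if $\ell_g=2$ and $n_g$ is large. Ferman and Finamor correct a related bias under stratified randomisation.

## 5 Estimation

Square brackets around a ratio denote truncation to $[-1,1]$. Undefined ratios are set to zero.

### 5.1 Overlap estimator

The follow-up probability $b$ can be estimated from the key counts. With $S_z=A_z+B_z$, define
$$u_z(\kappa)=\frac{\kappa^2A_z+B_z-(B_z-\kappa A_z)^2}{S_z},\qquad v_z(\kappa)=\frac{\kappa A_z+B_z+2(1+\kappa)A_zB_z}{S_z(S_z+1)} .$$
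With $\hat\kappa=N_{\mathcal B}/N_{\mathcal A}$, put
$$\hat b=\Big[\frac{\sum_zu_z(\hat\kappa)}{\sum_zv_z(\hat\kappa)}\Big]. \tag{2}$$
Appendix A.3 shows that, for all key multiplicities,
$$\mathbb E(\hat b-b)^2\lesssim1/K. \tag{3}$$

### 5.2 Stratified estimator

We undo the attenuation of Theorem 3 in each stratum and average over the baseline file:
$$\tilde\tau_g=\mathbb 1\{\ell_g\ge2\}\,\frac{n_g-1}{\ell_g-1}\,\frac{Q_g}{n_g},\qquad\hat\tau=\Big[\frac{\sum_gn_g\tilde\tau_g}{N_{\mathcal A}\hat b}\Big]. \tag{4}$$

### 5.3 Difference estimator

Under Assumption 3, let $R_z$ count the treated records with key $z$, and let $\bar Y_z$ be the mean outcome of that key in $\mathcal B$. With $H(n)=\sum_{j=1}^n1/j$, the statistic $F_z=H(R_z)-H(A_z-R_z)$ estimates the log-odds of treatment.

Fix an integer $r>\max(\alpha,\beta)$. Let $e_z=\pm(1/q,0,\dots,0)$ point from $z$ towards the middle of the grid, and define
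$$\nabla_zf=\sum_{j=0}^r(-1)^j\binom rjf_{z+je_z},\qquad\nabla'_zf=\sum_{j=0}^r(-1)^j\binom rjf_{z+j(r+1)e_z}.$$
These two differences have only the key $z$ in common. The estimator is
$$\hat\tau=\Big[\frac{\Gamma}{N_{\mathcal A}\hat b}\Big],\qquad\Gamma=\sum_zA_zB_z\,(\nabla_zF)(\nabla'_z\bar Y). \tag{5}$$
If the grid is too small to hold the differences, then $K$ is bounded and we set $\hat\tau=0$.

## 6 Guiding Linkage under Registration Errors

We now let individual $k$ be registered with different keys $Z_k^{\mathcal A}$ and $Z_k^{\mathcal B}$ in the two files. In this section the profiles $X_k$ are fixed and recorded in $\mathcal A$, with population shares $p_x$, and $\tau_{\mathcal A}=\sum_xp_x\tau(x)$. Treatments and outcomes follow Assumption 2 given the profiles.

**Assumption 4.** The pairs $(Z_k^{\mathcal A},Z_k^{\mathcal B})$ are independent of each other and of treatments and outcomes. Each pair is exchangeable, with a law that may depend on $k$ in any way.

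This formalises the comparable registration processes in Remark 1 of Robach et al. Error rates may be unknown and covariate dependent. The procedure below uses pairs within one file as decoys. The decoy idea is that of Elias and Gygi (2007); see Robach, Hof and van de Wiel (2025) for FDP estimation in record linkage.

**Step 1: Link without file labels.** Discard records at random from the larger file until the sizes agree. Pool the remaining keys in random order, and apply any algorithm that returns disjoint pairs.

**Step 2: Estimate the number of true links.** Let $I_x$ be the set of paired $\mathcal A$-records with profile $x$. Let $\widehat{\mathrm{TP}}_x$ be the number of these whose partner is in $\mathcal B$, minus the number whose partner is in $\mathcal A$.

**Step 3: Correct and transport.** Let $Y_i^*$ be the outcome of the partner of $i$ if that partner is in $\mathcal B$, and zero otherwise. Let $\hat\pi_x$ be the treated fraction of $I_x$. With $n_x$ and $N_{\mathcal A}$ taken from the full baseline file, put
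$$\hat\tau(x)=\Big[\frac{\sum_{i\in I_x}(T_i-\hat\pi_x)Y_i^*}{\hat\pi_x(1-\hat\pi_x)\widehat{\mathrm{TP}}_x}\Big],\qquad\hat\tau=\sum_x\frac{n_x}{N_{\mathcal A}}\hat\tau(x).$$

Let $N_{S,x}$ count the declared pairs involving an individual with profile $x$. Let $\mathrm{FDP}_x$ be the proportion of these that are false.

**Theorem 4.** *In this setting, under Assumptions 1 and 4,*
$$\mathbb E|\hat\tau-\tau_{\mathcal A}|\lesssim N^{-1/2}+\sum_xp_x\,\mathbb E\min\Big\{1,\frac1{\sqrt{N_{S,x}}\,(1-\mathrm{FDP}_x)}\Big\},$$
*where the minimum equals one if profile $x$ has no true pair.*

Consistency therefore holds once $N_{S,x}(1-\mathrm{FDP}_x)^2\to\infty$ in probability for a profile drawn from $(p_x)$. The FDP need not be known or small.

## 7 Conclusion and Discussion

The proportion of false links does not determine whether a causal effect can be recovered. Without modelling, the criterion is (1), which counts the distinct keys within each confounder stratum. When every linking variable is a confounder, Theorem 2 gives the required resolution of the key. A data custodian can thus make an effect estimable by releasing one irrelevant bit in both files, while individual links remain ambiguous.

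The results have limits. The two bounds in Theorem 1(i) differ by the rare-profile term $\eta^2$. Theorems 1–3 concern fixed, correctly recorded keys, and Theorem 4 gives only a sufficient condition. We have not constructed confidence intervals or evaluated the estimators numerically.

## Appendix: Proofs of the Theorems

### A.1 Standard tools

Write $\|\cdot\|_j$ for the $L^j$ norm.

**(T1)** If $R\sim\mathrm{Bin}(n,p)$ with $p\ge\varepsilon$, then for each fixed $j$, $\|R-np\|_j\lesssim\sqrt n$ and $\|(1+R)^{-1}\|_j\lesssim1/(n+1)$.

**(T2)** If $|t|\le1$ and $v>0$, then
$$\big|[\hat u/\hat v]-t\big|\le4(|\hat u-tv|+|\hat v-v|)/v .$$
To see this, separate the cases $|\hat v-v|\le v/2$ and $|\hat v-v|>v/2$.

**(T3)** (Efron–Stein) For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$, where $f_k$ is any function not involving the $k$th variable.

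**(T4)** For a uniform permutation $\sigma$ of $n$ objects,
$$\operatorname{Var}f(\sigma)\le\frac1{2n}\sum_{k<l}\mathbb E\{f(\sigma\circ(kl))-f(\sigma)\}^2 .$$
This is the spectral gap inequality for random transpositions (Diaconis and Shahshahani, 1981).

### A.2 Each key after the first is worth one linked record

Fix a stratum, drop the index $g$ from $n$, $\ell$ and $Q$, and condition on $\mathcal I$ with $n\ge2$. Put $\xi_k=Y_k\mathbb 1\{k\in\mathcal B\}$. On the $n$ baseline records, let $\Pi$ be the projection matrix that averages within keys. Then
$$Q=h^\top\Pi\xi+h^\top y,\qquad y_i=A_{Z_i}^{-1}\sum_{k\notin\mathcal A:\,Z_k=Z_i}\xi_k .$$
The vector $h$ is exchangeable, sums to zero and is independent of $y$. Hence $\mathbb Eh=0$ and
$$\operatorname{Cov}h=\tfrac n{n-1}\,\mathbb Eh_1^2\,\big(I-\mathbf 1\mathbf 1^\top/n\big). \tag{6}$$
Given the profiles and $T_i$, the count $n_{X_i,T_i}-1$ is binomial on $n_{X_i}-1$ trials. So $\|h_i\|_4\lesssim1$ by (T1).

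*Proof of Theorem 3.* Given the multiset of triples $(C_i,T_i,\xi_i)$, their order is uniform. The average of $\Pi$ over simultaneous permutations of rows and columns is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. It has trace $\ell$ and row sums one, so the coefficient of $I$ is $(\ell-1)/(n-1)$. Thus
$$\mathbb E[h^\top\Pi\xi\mid\text{multiset}]=\tfrac{\ell-1}{n-1}\,h^\top\xi. \tag{7}$$
The theorem follows from $\mathbb Eh^\top\xi=bn\tau_g(n)$ and $\mathbb Eh^\top y=0$. ∎

**Lemma 1.** $\|\operatorname{Var}(\tilde\tau_g\mid\mathcal I)\|_2\lesssim1/L_g$.

*Proof.* We bound three contributions to $\operatorname{Var}(Q\mid\mathcal I)$.

First consider (7). Given profiles and treatments, $h^\top\xi$ has variance at most $\sum_ih_i^2$ and mean $b\sum_x\tau(x)n_x\mathbb 1\{x\text{ has both arms}\}$. Deleting a record changes this mean by at most one, unless the $n'$ other records of its profile all lie in one arm. Given $n'$, that event has probability at most $2(1-\varepsilon)^{n'}$, and the change is then at most $1+n'$. By (T3), $\operatorname{Var}(h^\top\xi)\lesssim n$. So (7) has variance $\lesssim\ell^2/n\le\ell$.

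Next consider the variance of $h^\top\Pi\xi$ given the multiset. Let $e$ be the difference of the $k$th and $l$th unit vectors. Exchanging triples $k$ and $l$ changes $h^\top\Pi\xi$ by
$$-(h_k-h_l)\,e^\top\Pi\xi-(\xi_k-\xi_l)\,e^\top\Pi h+(h_k-h_l)(\xi_k-\xi_l)\,e^\top\Pi e .$$
Each term has second moment $\lesssim1/A_{Z_k}+1/A_{Z_l}$. For the first, use Cauchy–Schwarz and $\|(\Pi\xi)_k-\mathbb E\xi_1\|_4\lesssim A_{Z_k}^{-1/2}$. For the second, (6) gives $\mathbb E(\Pi h)_k^2\lesssim1/A_{Z_k}$. For the third, $0\le e^\top\Pi e\le1/A_{Z_k}+1/A_{Z_l}$. Since $\sum_k1/A_{Z_k}=\ell$, (T4) bounds the expected conditional variance by a multiple of $\ell$.

Finally, (6) gives $\mathbb E(h^\top y)^2\lesssim\sum_i\mathbb E(y_i-y_0)^2$ for any constant $y_0$. With $y_0=(1/a-1)\mathbb E\xi_1$, this sum is at most $\sum_zW_z$, where $z$ runs over the keys of the stratum and
$$W_z=\mathbb 1\{A_z\ge1\}\,\frac{N_z+(N_z-A_z/a)^2}{A_z}.$$
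As $\sum_zW_z\ge\ell$, the three bounds give $\operatorname{Var}(\tilde\tau_g\mid\mathcal I)\lesssim(1+\ell)^{-2}\sum_zW_z$.

Now remove the conditioning. By (T1), $\|W_z\|_4\lesssim1$. Also $\ell$ stochastically dominates $\mathrm{Bin}(L_g,\varepsilon)$, so $\|(1+\ell)^{-2}\|_4\lesssim L_g^{-2}$. Hölder's inequality completes the proof. ∎

### A.3 The overlap is recoverable from the key counts

Let $\kappa=b/a$ and drop the index $z$ from the counts. The variables $A\sim\mathrm{Bin}(N_z,a)$ and $B\sim\mathrm{Bin}(N_z,b)$ are independent. Shifting the summation index shows that, for any $f$,
$$N_z\mathbb Ef(A,B)=\mathbb E\big[Af(A,B)+\tfrac{1-a}aAf(A-1,B)\big]=\mathbb E\big[Bf(A,B)+\tfrac{1-b}bBf(A,B-1)\big].$$
Rearranging the last equality gives
$$\mathbb E\big[\kappa Af(A-1,B)-Bf(A,B-1)\big]=b\,\mathbb E\big[(B-A)f(A,B)+Af(A-1,B)-Bf(A,B-1)\big].$$
For $f=(B-\kappa A)/(A+B+1)$, this reads $\mathbb Eu_z(\kappa)=b\,\mathbb Ev_z(\kappa)$.

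Since $S_z\le2N_z$, we have $\mathbb Ev_z(\kappa)\ge ab/3$. Both $u_z(\kappa)$ and $v_z(\kappa)$ have bounded second moments by (T1). By independence across keys, their sums have variance $\lesssim K$.

It remains to replace $\kappa$ by $\hat\kappa$. The event $N_{\mathcal A}<aN/2$ has probability $\lesssim1/N$ and may be ignored, because $\hat b$ is bounded. Outside it, $\delta=\hat\kappa-\kappa$ satisfies $\|\delta\|_4\lesssim N^{-1/2}$. Moreover,
$$|u_z(\hat\kappa)-u_z(\kappa)|+|v_z(\hat\kappa)-v_z(\kappa)|\lesssim|\delta|\,(1+|B_z-\kappa A_z|)+\delta^2N_z .$$
The sum over $z$ has $L^2$ norm $\lesssim N^{-1/2}\sum_z\sqrt{N_z}+1\lesssim\sqrt K$. Now (T2) gives (3). ∎

### A.4 Variation between strata can hide the effect

For all lower bounds we may take $a=b=1$, since complete files can be thinned at random. We take $Y$ binary and, within each stratum, $(T,Y)$ independent of $C$. The law of $(T,Y)$ is described by its means $\pi,m$ and its covariance $\gamma$, and the effect is $\gamma/\{\pi(1-\pi)\}$.

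The totals of $T$ and of $Y$ in each key are sufficient statistics. Let $P_{\pi,m,\gamma}$ be their law in a key with $M$ individuals. Its generating function is
$$\big\{(1-\pi+\pi\sigma)(1-m+m\zeta)+\gamma(\sigma-1)(\zeta-1)\big\}^M. \tag{8}$$

**Lemma 2.** *Let $M\ge1$ and $\delta_1,\delta_2\in(0,1/10]$. There are two priors supported on $|\pi-\frac12|\le\delta_1$, $|m-\frac12|\le\delta_2$, $|\gamma|\le1/10$ that give exactly the same law of the totals, and whose mean effects differ by $\gtrsim\min(1,M\delta_1\delta_2)$.*

*Proof.* All four cell probabilities are at least $0.06$ on this set. Define the operator
$$\mathcal Df=\partial_\gamma f-M^{-1}\big(\partial_\pi\partial_mf+\gamma\,\partial_\gamma^2f\big).$$
Write (8) as $\Phi^M$. Direct differentiation shows that $M\partial_\gamma\Phi^M$ and $(\partial_\pi\partial_m+\gamma\partial_\gamma^2)\Phi^M$ both equal $M^2(\sigma-1)(\zeta-1)\Phi^{M-1}$. So $\mathcal D$ annihilates the probability of every event. Applied to the effect, it gives $1/\{\pi(1-\pi)\}\ge4$.

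Let $\delta_3=\min(1/10,M\delta_1\delta_2)$. Fix a smooth nonzero $\phi_0\ge0$ with compact support in $(-1,1)^3$, and set
$$\phi=\delta_3\,\phi_0\Big(\frac{\pi-1/2}{\delta_1},\frac{m-1/2}{\delta_2},\frac\gamma{\delta_3}\Big),\qquad\psi=-\partial_\gamma\phi-M^{-1}\big\{\partial_\pi\partial_m\phi+\partial_\gamma^2(\gamma\phi)\big\}.$$
Then $|\psi|\lesssim1+\delta_3/(M\delta_1\delta_2)\lesssim1$. Integration by parts gives $\int f\psi=\int\phi\,\mathcal Df$ for smooth $f$, and in particular $\int\psi=0$.

Take the priors with densities $1\pm c\psi$ relative to the uniform law on the box with half-widths $\delta_1,\delta_2,\delta_3$. They give every event the same probability, and their mean effects differ by $\gtrsim\delta_3$. ∎

### A.5 Proof of Theorem 1

*Lower bound $D^2$.* In each stratum with $L_g=1$, independently use the priors of Lemma 2 with $\delta_1=\delta_2=1/10$. Fix the law in the other strata. An estimator has the same mean under the two product priors, while the means of $\tau_{\mathcal A}$ differ by $\gtrsim D$. Its average bias is therefore $\gtrsim D$ in absolute value under one of them.

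*Lower bound $V$.* We use a broken-sample likelihood computation, as in Bai and Hsing (2005) and Chen et al. (2026). Take $\pi=m=1/2$. Compare zero effects with the effects $\theta_g=p_g/(2L_g\sqrt V)\le1/2$.

Code treatments and outcomes as signs $t,y$. In a key of size $M$ with effect $\theta$, the likelihood ratio is
$$\frac1{M!}\sum_{\sigma}\prod_{k=1}^M(1+\theta t_ky_{\sigma(k)})=\sum_{j=0}^M\theta^j\,\frac{e_j(t)\,e_j(y)}{\binom Mj},$$
where $\sigma$ runs over permutations and $e_j$ is the $j$th elementary symmetric polynomial. Under zero effect the terms are orthogonal. The second moment is thus $\sum_{j\le M}\theta^{2j}\le e^{4\theta^2/3}$.

Since $\sum_gL_g\theta_g^2=1/4$, the overall $\chi^2$ divergence is at most $e^{1/3}-1$. The two values of $\tau_{\mathcal A}$ differ by $\sqrt V/2$. Le Cam's two-point inequality gives $\mathcal R\gtrsim V$.

*Upper bounds.* Let $\omega_g$ be a weight determined by the part of $\mathcal I$ in stratum $g$ and vanishing when $\ell_g\le1$. Suppose $\|\omega_g\|_4\lesssim1$ and $\mathbb E(\omega_g-1)^2\lesssim1/L_g$. We claim that
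$$\Big\|\sum_gp_g\omega_g\tilde\tau_g-b\tau_{\mathcal A}\Big\|_2\lesssim\sqrt V+\eta+\sum_gp_g\,|1-\mathbb E\omega_g|. \tag{9}$$
The difference inside the norm equals
$$\sum_gp_g\omega_g\{\tilde\tau_g-b\tau_g(n_g)\}+b\sum_gp_g\omega_g\{\tau_g(n_g)-\tau_g\}+b\sum_gp_g(\omega_g-1)\tau_g .$$
By Theorem 3, the first sum has independent centred terms. By Lemma 1, its variance is $\lesssim V$. The third sum has variance $\lesssim V$, and its mean is bounded by the last term of (9).

For the second sum, put $w_x=p_x/p_g$. We have $\tau_g(n)=\mathbb E[\tau(X_1)\mathbb 1\{X_1\text{ has both arms}\}]$, and hence
$$|\tau_g(n)-\tau_g|\le\sum_{x\text{ in }g}w_x(1-\varepsilon w_x)^{n-1}.$$
Also $\mathbb E(1-\varepsilon w_x)^{4n_g}\le(1-a\varepsilon w_x)^{N_g}\le e^{-\varepsilon^2Np_x}$. By the Hölder and Minkowski inequalities, the second sum has norm $\lesssim\eta$. This proves (9).

We apply (9) to two sets of weights, using $\mathbb P(\ell_g\le1)\le4\,\mathbb E(1+\ell_g)^{-2}\lesssim L_g^{-2}$.

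For (i), take $\omega_g=\mathbb 1\{\ell_g\ge2\}/\rho_g$ with $\rho_g=\mathbb P(\ell_g\ge2\mid n_g)$. This weight is zero if $L_g=1$. Otherwise, given the first sampled individual, some fixed individual has a different key. So $\rho_g\ge(n_g-1)/(N_g-1)$, and $\|\mathbb 1\{n_g\ge2\}/\rho_g\|_4\lesssim1$ by (T1). Cauchy–Schwarz gives
$$\mathbb E(\omega_g-1)^2=\mathbb P(n_g\le1)+\mathbb E\Big[\mathbb 1\{n_g\ge2\}\frac{1-\rho_g}{\rho_g}\Big]\lesssim\mathbb P(\ell_g\le1)^{1/2}\lesssim\frac1{L_g}.$$
For these strata, $1-\mathbb E\omega_g=\mathbb P(n_g\le1)\lesssim e^{-\varepsilon^2N_g}$. The last term of (9) is therefore $\lesssim D+\eta$. The estimator $b^{-1}\sum_gp_g\omega_g\tilde\tau_g$ proves the upper bound in (i).

For (iii), take $\omega_g=\mathbb 1\{\ell_g\ge2\}\,n_g/(aN_g)$. It is bounded, and $\mathbb E(\omega_g-1)^2\lesssim1/N_g+\mathbb P(\ell_g\le1)\lesssim1/L_g$. The quantity $1-\mathbb E\omega_g$ is the average of $\mathbb P(\ell_g=1\mid k\in\mathcal A)$ over the members $k$ of the stratum. It is thus at most $(1-\varepsilon)^{N_g^\flat}$.

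Divide the numerator and denominator of $\hat\tau$ in (4) by $aN$. The numerator becomes the sum in (9). By (3), the denominator is within $O(K^{-1/2})$ of $b$ in $L^2$. Since $1/K\le V$ by Cauchy–Schwarz, (T2) proves (iii).

*Part (ii).* The first claim follows from (i) and $(\max_gp_g/L_g)^2\le V\le\max_gp_g/L_g$.

For the second claim, fix $M$. In a stratum with $N_g\le M$, all data probabilities are polynomials in $(\pi,m,\gamma)$ of degree at most $2M$. The effect is not a polynomial. On the box with centre $(\frac12,\frac12,0)$ and half-widths $1/10$, let $\psi$ be the residual of the effect after $L^2$ projection on those polynomials. For small $c_M>0$, the priors with densities $1\pm c_M\psi$ give identical data laws and different mean effects.

As in the bound $D^2$, estimability forces $\sum_{g:N_g\le M}p_g\to0$. If $C$ takes at most $J$ values, then $\eta\le\sum_{g:N_g\le M}p_g+4J/(\varepsilon^2M)$. Since $M$ is arbitrary, $\eta\to0$. ∎

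### A.6 Proof of Theorem 2

Put $\delta_1=K^{-\alpha/d}+N^{-1/2}$ and $\delta_2=K^{-\beta/d}+N^{-1/2}$. Note that $e^{-c\lambda}\lesssim N^{-2}$ for every fixed $c>0$.

*Upper bound.* By Chernoff's inequality, all $A_z$ and $B_z$ are at least $\varepsilon^2\lambda/2$, except with probability $\lesssim1/N$. Condition on such counts. The pairs $(F_z,\bar Y_z)$ are then independent across keys.

For $R\sim\mathrm{Bin}(A,\pi)$, differentiation in $\pi$ verifies that $\mathbb EH(R)=\sum_{j\le A}\{1-(1-\pi)^j\}/j$. Therefore
$$\mathbb EF_z=\log\frac{\pi(z)}{1-\pi(z)}+O(e^{-c\lambda}),\qquad\mathbb E\bar Y_z=m(z).$$
Taylor's theorem gives $|\mathbb E\nabla_zF|\lesssim\delta_1$ and $|\mathbb E\nabla'_z\bar Y|\lesssim\delta_2$.

Let $i$ be a baseline record with key $z$, and let $R'\sim\mathrm{Bin}(A_z-1,\pi)$, where $\pi=\pi(z)$. Then
$$\operatorname{Cov}(F_z,T_i)=\pi(1-\pi)\,\mathbb E\Big[\frac1{R'+1}+\frac1{A_z-R'}\Big]=\frac{1-\pi^{A_z+1}-(1-\pi)^{A_z+1}}{A_z}.$$
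Also $\operatorname{Cov}(F_z,Y_i)=\tau(z)\operatorname{Cov}(F_z,T_i)$. The follow-up records form a uniform subset of the $N_z$ individuals, so
$$\operatorname{Cov}(F_z,\bar Y_z)=\{\tau(z)+O(e^{-c\lambda})\}/N_z .$$
The two differences in (5) share only the key $z$. Hence
$$\mathbb E[\Gamma/N\mid\text{counts}]=\frac1N\sum_z\frac{A_zB_z}{N_z}\,\tau(z)+O(\lambda\delta_1\delta_2).$$
Unconditionally, the first term on the right has mean $ab\,\tau_{\mathcal A}$ and variance $\lesssim1/N$.

The centred variables $F_z$ and $\bar Y_z$ have $L^4$ norms $\lesssim\lambda^{-1/2}$. For $F_z$, compare with an independent copy, using $|H(j)-H(j')|\le|j-j'|/(1+\min(j,j'))$ and (T1). Each product $(\nabla_zF)(\nabla'_z\bar Y)$ therefore has variance $\lesssim\lambda^{-2}+(\delta_1^2+\delta_2^2)/\lambda$. It is independent of all but boundedly many of the others. Thus
$$\operatorname{Var}(\Gamma/N\mid\text{counts})\lesssim\frac{1+\lambda\delta_1^2+\lambda\delta_2^2}K\lesssim\frac1K+\lambda^2\delta_1^2\delta_2^2,$$
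because $\delta_1^2,\delta_2^2\ge1/N$. Together with (3) and (T2), this proves the upper bound.

*Lower bound in (i).* The two-point argument in A.5 has constant $\pi$ and $m$. It gives $\mathcal R_{\alpha,\beta}\gtrsim V\ge1/K$.

Next apply Lemma 2 independently in every key, with widths $c\delta_1$ and $c\delta_2$. For any estimator, some law $P$ in the support of the two product priors satisfies
$$\mathbb E_P|\hat\tau-\tau_{\mathcal A}|\gtrsim\min(1,\lambda\delta_1\delta_2).$$
Modify $P$ as follows. If $K^{-\alpha/d}<N^{-1/2}$, reset $\pi\equiv1/2$. If $K^{-\beta/d}<N^{-1/2}$, reset $m\equiv1/2$. Adjust the covariances so that all effects stay unchanged, and call the result $P'$.

Under $P'$ we have $|\pi-\frac12|\le2cq^{-\alpha}$ and $|m-\frac12|\le2cq^{-\beta}$ on the grid. Interpolation by disjoint smooth bumps shows that $P'$ satisfies Assumption 3 for small $c$. The cell probabilities of $P$ and $P'$ are bounded below and differ by $O(N^{-1/2})$. Hence $\mathbb E_{P'}(dP/dP')^2\le\{1+O(1/N)\}^N\lesssim1$. Cauchy–Schwarz gives
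$$\mathbb E_{P'}(\hat\tau-\tau_{\mathcal A})^2\gtrsim\big(\mathbb E_P|\hat\tau-\tau_{\mathcal A}|\big)^2,$$
which completes (i).

*Part (ii).* We may assume $N$ is large, since for bounded $N$ a two-point bound suffices. Put
$$\delta=cK^{-s/d},\qquad J=\lceil\log N\rceil,\qquad k=20J,\qquad\theta=c'\min(1,\lambda\delta^2/k^2),$$
with $c\le1/10$ and $c'\le1/20$ small. We compare the constant effects $\theta$ and $0$, with $\pi$ and $m$ within $\delta$ of $1/2$. Under effect $\theta$ we have $\mu_0=m-\theta\pi$ and $\mu_1=\mu_0+\theta$, so all these laws belong to the restricted class.

Fix a key of size $M\ge2J$, and write $(M)_j=M!/(M-j)!$. Expanding (8) gives
$$P_{\pi,m,\gamma}=\sum_{j=0}^M\frac{\gamma^j}{j!\,(M)_j}\,\partial_\pi^j\partial_m^jP_{\pi,m,0}.$$
The $j$th derivative of a product of $M$ Bernoulli laws equals that product times $j!\,e_j$ of the scores. By Cauchy–Schwarz, its $\ell^1$ norm is at most $\{j!(M)_j\}^{1/2}\{\pi(1-\pi)\}^{-j/2}$. For $\gamma=\theta\pi(1-\pi)$, the $j$th term above thus has norm at most $(2\theta)^j$. The terms with $j>J$ contribute at most $N^{-2}$.

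Let $f$ be the density proportional to $(1-u^2)_+^k$ at the point $\frac12+\delta u$. Under effect $\theta$, draw $\pi=\frac12+\delta u$ and $m=\frac12+\delta u'$ independently from $f$. By integration by parts, the mixture is within $N^{-2}$ of $\int P_{\pi,m,0}\,\tilde f$ in $\ell^1$, where
$$\tilde f(\pi,m)=\sum_{j=0}^J\frac{\theta^j}{j!\,(M)_j}\,\partial_\pi^j\{\pi^j(1-\pi)^jf(\pi)\}\,f^{(j)}(m),\qquad\int\tilde f=1 .$$
On its support, $\pi^j(1-\pi)^jf(\pi)$ is a product of at most $4k$ linear factors. Each has logarithmic derivative at most $2/\{\delta(1-u^2)\}$ in absolute value. The same holds for $f(m)$ with $u'$. Using $(M)_j\ge(M/2)^j$, we obtain
$$\Big|\frac{\tilde f(\pi,m)}{f(\pi)f(m)}-1\Big|\le\sum_{j=1}^J\frac1{j!}\Big\{\frac{128\,\theta k^2}{M\delta^2(1-u^2)(1-u'^2)}\Big\}^j .$$
Choose $c'$ so that $128\,\theta k^2\le M\delta^2/4$. Then $\tilde f\ge0$ when $|u|,|u'|\le1/2$. The normalising constant of $f$ is $\lesssim\sqrt k/\delta$, so the negative part of $\tilde f$ has mass $\lesssim k(3/4)^{k-J}\lesssim N^{-2}$.

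Use the normalised positive part of $\tilde f$ as the prior under effect zero. With independent draws across keys, the two mixtures are at total variation distance $\lesssim K/N^2$. Le Cam's inequality gives a root risk $\gtrsim\theta$. ∎

### A.7 Proof of Theorem 4

Condition on the retained records of each individual, their keys and the declared pairs, but not on their file labels. This fixes $N_{S,x}$ and $\mathrm{TP}_x=N_{S,x}(1-\mathrm{FDP}_x)$.

Given their common size, the retained files are independent uniform subsets of the population. With Assumption 4, this determines the conditional law of the labels. Each individual with two records assigns them to the files by an independent fair coin. Independently, the $n_1$ individuals with one record are split uniformly into two equal halves.

A true pair of profile $x$ contributes exactly one to $\widehat{\mathrm{TP}}_x$. A record in a false pair contributes zero on average, unless both individuals have a single record. In that case it contributes $1/\{2(n_1-1)\}$ on average, and there are at most $n_1$ such records. The bias of $\widehat{\mathrm{TP}}_x$ is therefore at most one.

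The labels of at most $2N_{S,x}$ individuals affect $\widehat{\mathrm{TP}}_x$, each by a bounded amount. Apply (T3) to the coins and the split, and (T4) within the split. This gives
$$\mathbb E(\widehat{\mathrm{TP}}_x-\mathrm{TP}_x)^2\lesssim N_{S,x}.$$

Now condition on the labels as well, and write $\pi=\pi(x)$. False pairs contribute zero on average to $\sum_{i\in I_x}(T_i-\pi)Y_i^*$. This sum thus has mean $\mathrm{TP}_x\,\pi(1-\pi)\tau(x)$, and its variance is $\lesssim N_{S,x}$ by (T3). Replacing $\pi$ by $\hat\pi_x$ changes it by at most $E_x=|\sum_{i\in I_x}(T_i-\pi)|$, where $\mathbb EE_x^2\lesssim N_{S,x}$. Since $\mathrm{TP}_x\le|I_x|$, we also have
$$\big|\hat\pi_x(1-\hat\pi_x)\widehat{\mathrm{TP}}_x-\pi(1-\pi)\mathrm{TP}_x\big|\le|\widehat{\mathrm{TP}}_x-\mathrm{TP}_x|+E_x .$$
By (T2), and removing the conditioning,
$$\mathbb E|\hat\tau(x)-\tau(x)|\lesssim\mathbb E\min\big(1,\sqrt{N_{S,x}}/\mathrm{TP}_x\big).$$

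Except with probability $\lesssim1/N$, we have $N_{\mathcal A}\ge\varepsilon N/2$, and then $n_x/N_{\mathcal A}\le2p_x/\varepsilon$ for all $x$. Finally, by (T2), $\sum_xn_x\tau(x)/N_{\mathcal A}$ is within $O(N^{-1/2})$ of $\tau_{\mathcal A}$ in $L^1$. Summing over $x$ completes the proof. ∎
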